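# Approximating copula plots with saturation models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ratings data often show an affinity between busy raters and unpopular items. One explanation is taste. Another is saturation: raters and items meet independently, but no pair is counted twice. We ask which copula plots saturation can produce when the row and column weights are free and the latent Poisson means carry independent, identically distributed noise. It can approximate every copula, but only at exponential cost. Let $L$ be the logarithm of the smaller of two budgets, one on the dimensions of the table and one on the second moment of the noise. The worst case discrepancy between a copula and the nearest population plot is of order $L^{-3/4}$, up to a factor $(\log L)^3$. For saturation without noise, with $T$ expected ratings, the infimum of Spearman's correlation over population plots is $-1+(6+o(1))/\log^2T$. The Zipf model of Dyer and Owen approaches the constant 6 when its two exponents are equal and large.

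## 1 Introduction

Large tables of ratings record which of many users rated which of many items, and both margins usually have long tails. Dyer and Owen (2011) display such a table by sorting its rows and columns by size, giving each one space proportional to its total, and shading the resulting copula density. For movie and song ratings, their plots are dark where the head of one variable meets the tail of the other.

It is tempting to read taste into such a picture. As a baseline, Dyer and Owen propose a saturation model, in which Poisson counts with a product of Zipf laws for their means are truncated at one. Truncation alone produces a head-to-tail affinity. They find, however, that the margins of the model are unrealistic and that its plots are only rough approximations to real ones.

Their model has two shape parameters. Our aim is to find how far it can be improved while the latent means stay in product form. We allow arbitrary weights, and we allow overdispersion that is unrelated to the size of the rater or the item. Then every copula can be approximated by a population plot, meaning the plot of the expected table. To reach discrepancy $\epsilon$ for all copulas, it is necessary and sufficient to let both the table size and the second moment of the noise grow as $\exp(\epsilon^{-4/3+o(1)})$. We also find the strongest head-to-tail affinity, as measured by rank correlation, that is possible without noise.

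That a ban on multiple edges induces negative degree correlation was noted by Maslov et al. (2004) and analyzed by Park and Newman (2003). Stegehuis (2017) quantifies the effect in several null models with power law degrees. Our model without noise is a bipartite form of the graph of Norros and Reittu (2006). Litvak and van der Hofstad (2013) advocate Spearman's correlation for networks, and van der Hoorn et al. (2018) minimize it over all graphs with a given degree distribution. We minimize it over the much smaller family that saturation generates.

Universality is known when the connection intensity is an unrestricted function of two entities. Boguñá and Pastor-Satorras (2003) obtain prescribed degree correlations that way, and Janson (2018) constructs a truncated Poisson graph having every graph limit as a subsequential limit. In our setting the mean intensities have rank one, so all of the dependence in the population plot comes from truncation.

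The paper proceeds as follows. Section 2 defines the plots and the models. Section 3 illustrates the role of overdispersion with summaries of the Netflix data. Section 4 gives the construction and the lower bound for arbitrary copulas. Section 5 treats rank correlation. Section 6 discusses limitations, and the longer proofs follow the references in an Appendix.

## 2 Plots and models

### 2.1 Copula plots and discrepancy

Let $p=(p_{ij})$ be a nonnegative table with positive marginal sums $p_{i\bullet}$ and $p_{\bullet j}$ and a finite total $T$. Give row $i$ a subinterval of $[0,1]$ of length $p_{i\bullet}/T$, placing smaller rows nearer to 0, and do the same for the columns. The copula plot has gray level
$$g(u,v)=\frac{T\,p_{ij}}{p_{i\bullet}\,p_{\bullet j}}$$
on the rectangle belonging to row $i$ and column $j$. This is a density with uniform margins, and we write $C_p$ for its distribution function. We compare copulas by the star discrepancy
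$$\|C-C'\|=\sup_{u,v}|C(u,v)-C'(u,v)|.$$

For random data $X$, the *sample plot* is the plot of $X$ and the *population plot* is the plot of $p=\mathbb E(X)$. In the expected tables below, rows or columns with equal sums are identical, so their order does not matter.

### 2.2 Saturation with overdispersion

Let $x_i$ and $y_j$ be finite or summable sequences of positive weights. Let $\xi_{ij}$ be independent copies of a positive random variable $\xi$ with mean 1. Given these, we draw independent counts and truncate them:
$$Y_{ij}\sim\mathrm{Poi}(\xi_{ij}x_iy_j),\qquad X_{ij}=\mathbf 1_{Y_{ij}\ge1}.\tag{1}$$
We call (1) a *saturation model*, and we call it *pure* when $\xi=1$. A gamma distributed $\xi$ gives negative binomial counts. Dyer and Owen's model is pure, with $x_iy_j=Nc\,i^{-a}j^{-b}$, where $a,b>1$ and $c=1/(\zeta(a)\zeta(b))$.

Because $\mathbb E(Y_{ij})=x_iy_j$, the population plot of $Y$ is flat. The population plot of $X$ comes from
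$$p_{ij}=f(x_iy_j),\qquad f(z)=1-\mathbb E(e^{-z\xi}).$$
The function $f$ is strictly increasing, so sorting by expected size is the same as sorting by weight.

## 3 An example

Dyer and Owen summarize a plot by its four corner lifts, which are the average gray levels over the corner squares of side $\epsilon=0.05$. For the Netflix data, with users listed first, their Table 2 gives
$$\ell_{\rm lo,lo}=0.981,\quad \ell_{\rm lo,hi}=2.776,\quad \ell_{\rm hi,lo}=3.192,\quad \ell_{\rm hi,hi}=0.225.$$

### 3.1 Without overdispersion

No pure model has these population lifts, whatever its weights. For $f(z)=1-e^{-z}$, the elasticity $zf'(z)/f(z)=z/(e^z-1)$ is decreasing. Hence $f(xy)/f(x'y)$ increases with $y$ when $x<x'$, and so
$$g(u,v)g(u',v')\le g(u,v')g(u',v),\qquad u<u',\ v<v'.$$
Integrating over $u<\epsilon<u'$ shows that $\int_0^\epsilon g(u,v)\,du$ is nondecreasing in $v$. Its integral over $v$ is $\epsilon$, and therefore
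$$(1-\epsilon)\,\ell_{\rm lo,lo}+\epsilon\,\ell_{\rm lo,hi}\le1.$$
The Netflix values make the left side about 1.07.

### 3.2 With overdispersion

Split each axis into pieces of length 0.05, 0.90 and 0.05. The four lifts and the uniform margins determine the masses of all nine blocks. Spread each mass evenly over its block, using the numbers of users and movies in Table 1.

| | 20 small movies | 90 medium movies | 1 large movie |
|---|---|---|---|
| 384 small users | 0.981 | 3.610 | 55.52 |
| 108 medium users | 56.27 | 258.5 | 1208.8 |
| 1 large user | 1225.7 | 1415.1 | 1728 |

Table 1: Rounded values of $2000\,p_{ij}$ for a $493\times111$ table having the Netflix corner lifts.

The entries increase in reading order. They are therefore an increasing function of a row score from $\{0,3,6\}$ plus a column score from $\{1,2,3\}$. Lemma 1 in the Appendix shows that such a table is a limit of saturation models. Thus (1) can match all four lifts to any accuracy, with $\mathbb E(\xi^2)<2040$. The example does not match the Netflix margins, and its noise is very large.

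## 4 Arbitrary copulas

Let $\mathcal S(n,B)$ be the set of expected tables of saturation models with at most $n$ rows, at most $n$ columns and $\mathbb E(\xi^2)\le B$. One of $n$ and $B$ may be infinite, which removes that restriction. Throughout this section
$$L=\log\min(n,B),\qquad 2\le L<\infty.$$

**Theorem 1.** *There is an absolute constant $c_1$ such that for every copula $C$, some $p\in\mathcal S(n,B)$ satisfies*
$$\|C_p-C\|\le c_1L^{-3/4}(\log L)^3.$$

*Proof.* See Section 7.1. □

The same construction gives data whose sample plot is nearly flat before truncation and shows any chosen copula after it.

**Corollary 1.** *For every copula $C$ and $\epsilon>0$ there is a finite saturation model with the following property. With probability at least $1-\epsilon$, the sample plot of $X$ is within discrepancy $\epsilon$ of $C$, and the sample plot of $Y$ is within discrepancy $\epsilon$ of the independence copula.*

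*Proof.* See Section 7.1. □

The exponent in Theorem 1 cannot be improved.

**Theorem 2.** *There is an absolute constant $c_2>0$ such that for every $n$ and $B$, some copula $C$ satisfies*
$$\|C_p-C\|\ge c_2L^{-3/4}\quad\text{for all }p\in\mathcal S(n,B).$$

*Proof.* See Section 7.2. □

Neither budget can substitute for the other. With bounded overdispersion the worst case error stays bounded away from zero, even for infinite tables. With $n\times n$ tables it is at least of order $(\log n)^{-3/4}$, whatever the noise.

### 4.1 The source of the exponent

Both theorems reduce to a question about permutations. For a permutation $\pi$ of $\{1,\dots,M\}$, let $I_i=((i-1)/M,\,i/M]$, and let $C_\pi$ be the copula that is uniform on the union of the squares $I_i\times I_{\pi(i)}$.

More generally, let $\pi$ be a bijection from a finite set of rows to a finite set of columns. We say that integer labels $\lambda_i$ on those rows and $\mu_j$ on those columns *expose* $\pi$ if there are real scores $s_i$ and $t_j$ such that, for all $i$, $j$ and $k$,
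$$\lambda_i+\mu_j=\lambda_k+\mu_{\pi(k)}\ \text{ and }\ j\ne\pi(i)\quad\Longrightarrow\quad s_i+t_j<s_k+t_{\pi(k)}.\tag{2}$$
In the proofs, labels correspond to logarithms of sizes and scores to logarithms of weights. Among cells with the same product of sizes, those of $\pi$ must have the largest product of weights.

Here is the idea of the lower bound. Monotone labels with range $L$ that expose $\pi$ determine it through three multisets: the row labels, the column labels and the sums $\lambda_i+\mu_{\pi(i)}$. Each multiset carries about $M\log(L/M)$ units of information, while a permutation carries about $M\log M$. So $L/M$ must be at least of order $M^{1/3}$. For the upper bound we show that a range of order $M^{4/3}\log M$ suffices for every permutation.

## 5 Head-to-tail affinity

Let $(U,V)$ be drawn from the plot of $p$, and let $\rho=12\,\mathrm{Cov}(U,V)$ be Spearman's correlation. A perfect head-to-tail affinity has $\rho=-1$.

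### 5.1 Nested tables

We call a table *nested* if its rows can be numbered so that $p_{1j}\ge p_{2j}\ge\cdots$ for every $j$.

**Theorem 3.** *A nested table with $n$ rows and any number of columns has*
$$\rho^2\le1-\frac{12}{(\log n+\sqrt{12})^2}.$$

*Proof.* See Section 7.3. □

The expected table of every saturation model is nested. So is the mean of a uniformly random 0–1 matrix with given margins, the baseline behind the rewiring of Maslov and Sneppen (2002). To see this, condition on all but two rows. The columns having a single 1 in those two rows are then divided between them uniformly at random, and the larger row gets at least half. When the margins are fixed, $\rho$ is an affine function of the table. Theorem 3 therefore also bounds the expected sample correlation for that baseline.

### 5.2 Pure saturation

A pure model may have infinitely many rows. We measure its size by the expected number of ratings $T$.

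**Theorem 4.** *As $T\to\infty$, uniformly over pure saturation models with $T$ expected ratings, the population plot has*
$$1+\rho\ge\frac{6-o(1)}{\log^2T}.\tag{3}$$
*In Dyer and Owen's model with fixed $a=b>1$, as $N\to\infty$,*
$$1+\rho\sim\frac{6}{\log^2T}\Bigl(1+\sum_{k=1}^\infty\frac1{(ak-1)^2}\Bigr).\tag{4}$$

*Proof.* See Section 7.3. □

The sum in (4) tends to zero as $a\to\infty$, so the constant 6 in (3) is best possible. At $a=b=2$ the factor in parentheses is $1+\pi^2/8$. By this measure, and to first order, no choice of weights improves on the Zipf family.

## 6 Discussion

A copula plot by itself cannot rule out saturation unless something is assumed about the weights, the noise or the size of the table. Corollary 1 makes this precise. Theorem 2 shows that a bound on either of the last two does exclude some population plots, and Theorems 1 and 2 together identify the resolution at which this happens.

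Our lower bounds for saturation models concern population plots, and we have not proved versions for their sample plots. Our construction also chooses its own margins. It does not fit a prescribed copula and prescribed margins together, so it leaves room for arguments that use the margins, as Dyer and Owen's does.

When $L=\log n$, the proof of Theorem 2 uses only that $f$ is positive and strictly increasing. The bound then holds for the logistic link and every other such link.

We do not know the correct power of $\log L$. Half of the exponent 3 in Theorem 1 comes from approximating a copula by a permutation, and half comes from our construction.

## 7 Appendix: Proofs

Section 7.1 contains the construction and Section 7.2 the lower bound. Section 7.3 proves the two results on rank correlation.

### 7.1 Approximating a copula

We first show that the noise can imitate any monotone link.

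**Lemma 1.** *Let $p$ be a finite table with entries in $(0,1)$. Suppose that $p_{ij}=\phi(s_i+t_j)$ for integers $s_i,t_j$ and a nondecreasing function $\phi$. Then $p$ is an entrywise limit of expected tables of saturation models having $\mathbb E(\xi^2)\le1/\min p_{ij}$. In these models $\xi$ is bounded, and the weights are strictly increasing functions of the scores.*

*Proof.* Choose a random variable $Z$, supported on the values $s_i+t_j$ and one larger integer, with $\mathbb P(Z\le s_i+t_j)=p_{ij}$. For $R>1$ put
$$\eta=R^{1/2-Z},\qquad\xi=\eta/\mathbb E(\eta),\qquad x_i=R^{s_i}\,\mathbb E(\eta),\qquad y_j=R^{t_j}.$$
As $R\to\infty$,
$$f(x_iy_j)=1-\mathbb E\exp(-R^{s_i+t_j-Z+1/2})\to\mathbb P(Z\le s_i+t_j)=p_{ij}.$$
The largest value $\xi_{\max}$ of $\xi$ has probability $\min p_{ij}$. Since $\mathbb E(\xi)=1$, we get $\mathbb E(\xi^2)\le\xi_{\max}\le1/\min p_{ij}$. □

The next lemma is the main step. Adding digits without carries, and using a quadratic form to force digits to agree, are devices of Behrend (1946). The saving here is that one new digit of size about $q$ tests two equalities modulo $q$, because it is paired with a digit that already records position.

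**Lemma 2.** *For all large $M$, every permutation $\pi$ of $\{1,\dots,M\}$ is exposed, with integer scores, by labels $0\le\lambda_1<\dots<\lambda_M$ and $0\le\mu_1<\dots<\mu_M$ with $\lambda_M+\mu_M=O(M^{4/3}\log M)$. The implied constant is absolute.*

*Proof.* Let $q=\lceil M^{1/3}\rceil$ and $d=\lceil\log M\rceil$.

*Positions and colors.* Cut $\{1,\dots,M\}$ into consecutive blocks of length $q$, the last possibly shorter, and put $h(i)=i+q\lfloor(i-1)/q\rfloor$. Give each block a row shift and a column shift, all independent and uniform on $\{0,\dots,q-1\}$. Let $u_i$ be $h(i)$ plus the row shift of the block containing $i$. Let $v_i$ be $h(\pi(i))$ plus the column shift of the block containing $\pi(i)$. Then $u_i$ is strictly increasing in $i$, $v_i$ is strictly increasing in $\pi(i)$, and both are at most $3M$.

The *color* of $i$ is
$$(\alpha_i,\beta_i)=(u_i\bmod q,\ v_i\bmod q)\in\{0,\dots,q-1\}^2.$$
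Distinct indices $i$ and $j$ have different colors if they share a block, or if $\pi(i)$ and $\pi(j)$ do. In a set of indices with no such sharing, the colors are independent and uniform. So any $2d+1$ distinct indices have a common color with probability at most $q^{-4d}$.

*Conflicts and tags.* Call an ordered pair $(i,j)$ with $i\ne j$ a *conflict* if there is a witness $k$ such that $i$, $j$ and $k$ have the same color and
$$u_i+v_j=u_k+v_k.\tag{5}$$
A witness necessarily differs from $i$ and $j$.

Fix $i$. Equation (5) requires $h(\pi(j))$ to be within $2(q-1)$ of $h(k)+h(\pi(k))-h(i)$. Hence $(j,k)$ lies in a nonrandom list of at most $4qM$ pairs. Suppose that $i$ is the first member of $3d$ conflicts, and choose a witness for each. By (5), different $j$ have different witnesses. Each of the sets $\{j,k\}$ therefore meets at most two of the others, and we can select $d$ that are disjoint. Together with $i$ they give $2d+1$ indices of one color. The probability of this is at most
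$$\binom{4qM}{d}q^{-4d}\le\frac{(4M/q^3)^d}{d!}\le\frac{4^d}{d!}.$$

The same argument applies to the second member of a conflict. For large $M$ we have $2M4^d/d!<1$. We can thus fix the shifts so that every index belongs to fewer than $6d$ conflicts. A greedy assignment then gives *tags* $\tau_i\in\{0,\dots,6d-1\}$ with $\tau_i\ne\tau_j$ for every conflict $(i,j)$.

*Labels.* Attach to row $i$ and to column $\pi(j)$ the vectors
$$(\lfloor u_i/q\rfloor,\ \alpha_i,\ \beta_i,\ \tau_i)\qquad\text{and}\qquad(\lfloor v_j/q\rfloor,\ \beta_j,\ 2\alpha_j,\ \tau_j),$$
and call their sum $w(i,j)$. Let $\lambda_i$ and $\mu_{\pi(j)}$ be the images of these two vectors under the linear map
$$w\mapsto12d\bigl(3q(2qw_1+w_2)+w_3\bigr)+w_4.$$
On nonnegative integer vectors with $w_2<2q$, $w_3<3q$ and $w_4<12d$, this map is strictly increasing for the lexicographic order. Both vectors and their sum are of this kind. So the labels are strictly increasing, and $\lambda_i+\mu_{\pi(j)}$ determines $w(i,j)$. Since $w_1\le6M/q$, the label sums are $O(Mqd)=O(M^{4/3}\log M)$.

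*Scores.* Put
$$s_i=-(2\alpha_i^2+\beta_i^2+2\alpha_i\beta_i+2\tau_i^2),\qquad t_{\pi(j)}=-(2\alpha_j^2+\beta_j^2+4\alpha_j\beta_j+2\tau_j^2).$$
For $w=w(i,j)$ we have $w_2=\alpha_i+\beta_j$, $w_3=\beta_i+2\alpha_j$ and $w_4=\tau_i+\tau_j$. Expanding gives
$$s_i+t_{\pi(j)}=-2w_2w_3-w_4^2-\bigl[2(\alpha_i-\alpha_j)^2+(\beta_i-\beta_j)^2+(\tau_i-\tau_j)^2\bigr].\tag{6}$$

Now suppose that $i\ne j$ and $\lambda_i+\mu_{\pi(j)}=\lambda_k+\mu_{\pi(k)}$, so that $w(i,j)=w(k,k)$. By (6), $s_i+t_{\pi(j)}<s_k+t_{\pi(k)}$ unless $i$ and $j$ have the same color and the same tag. In that case
$$\alpha_i+\beta_i=\alpha_k+\beta_k\qquad\text{and}\qquad2\alpha_i+\beta_i=2\alpha_k+\beta_k,$$
so $k$ has that color too. Also $u_i+v_j=qw_1+w_2=u_k+v_k$. Then $(i,j)$ is a conflict with equal tags, which is impossible. This proves (2). □

We will use Theorem 1 of Aistleitner et al. (2018) in two dimensions. It states that for every Borel probability measure on $[0,1]^2$ and every $M\ge2$, there are $M$ points whose empirical measure has star discrepancy $\delta\le c_0(\log M)^{3/2}/M$ from it, where $c_0$ is absolute.

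Apply this to a copula $C$, and let $\pi$ be the permutation given by the ranks of the points, with ties broken arbitrarily. The margins of $C$ are uniform, so the $i$th smallest coordinate on either axis lies in $[i/M-\delta,\,(i-1)/M+\delta]$. Replacing each point by a uniform point in its square $I_i\times I_{\pi(i)}$ therefore moves each coordinate by at most $\delta$. A copula is 1-Lipschitz in each argument, and so
$$\|C_\pi-C\|\le3c_0(\log M)^{3/2}/M.\tag{7}$$
This passage from point sets to permutations also appears in Maga (2026).

**Proof of Theorem 1.** Take $\pi$ from (7), and take labels and scores from Lemma 2. Put $D=\lambda_M+\mu_M$ and $H=2M^2$. We form a table with $M$ classes of rows and $M$ classes of columns. Row class $i$ has $H^{D-\lambda_i}$ members and column class $j$ has $H^{D-\mu_j}$ members. Every entry in block $(i,j)$ equals
$$H^{\lambda_i+\mu_j-D}\,\theta_{ij},\qquad\theta_{ij}=\begin{cases}1/2,&j=\pi(i),\\1/H,&j\ne\pi(i).\end{cases}\tag{8}$$

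The total of block $(i,j)$ is $H^D\theta_{ij}$, so every class holds a fraction $1/M$ of the mass. The sum of a single row in class $i$ is proportional to $H^{\lambda_i}$, which is strictly increasing in $i$. Row class $i$ therefore occupies $I_i$, and likewise for the columns. The blocks with $j\ne\pi(i)$ hold at most a fraction $1/M$ of the mass, and the other blocks have equal masses. So the plot of (8) is within $1/M$ of $C_\pi$.

The entries (8) are ordered first by $\lambda_i+\mu_j$ and then by whether $j=\pi(i)$. By (2), for a large integer $W$ they are a nondecreasing function of
$$(W\lambda_i+s_i)+(W\mu_j+t_j).$$
Lemma 1 gives saturation models whose expected tables converge to (8). Their plots converge too, because members of different classes have different sums. One of these models has $\|C_p-C_\pi\|\le2/M$.

That model has at most $MH^D\le H^{D+1}$ rows and at most as many columns. Every entry in (8) is at least $H^{-D-1}$, so $\mathbb E(\xi^2)\le H^{D+1}$. Moreover
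$$\log H^{D+1}=O(M^{4/3}\log^2M).$$
For large $L$, take $M=\lfloor c'L^{3/4}(\log L)^{-3/2}\rfloor$ with a small absolute constant $c'>0$. Then $p\in\mathcal S(n,B)$, and (7) gives the claimed bound. Bounded values of $L$ are covered by increasing $c_1$. □

**Proof of Corollary 1.** Fix a model from the preceding proof with $\|C_p-C\|<\epsilon/2$. Repeat each row weight and each column weight $r$ times. The population plots of $X$ and $Y$ do not change.

In either table the entries are independent, with exponential moments bounded uniformly in $r$. Chernoff's inequality and a union bound give two facts as $r\to\infty$, with probability tending to one. Every row sum and column sum is within $o(r)$ of its mean. Each of the $2^{O(r)}$ submatrices has a sum within $o(r^2)$ of its mean.

By the first fact, the classes are correctly ordered, and each row and column gets $1+o(1)$ times its population width. Members of a class have identical means, so their order does not affect the expected table. By the second fact, each sample plot is then within discrepancy $o(1)$ of its population plot. This holds for every way of breaking ties, and hence also when tied rows or columns are pooled. □

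### 7.2 Proof of Theorem 2

The following is the uniqueness argument of Chow (1961) for threshold functions and of Fishburn et al. (1991) for additive sets. For consecutive labels, the multiset of sums is the X-ray of a permutation, studied by Bebeacua et al. (2005).

**Lemma 3.** *Let $\pi$ and $\pi'$ be bijections between the same two finite sets, and let the labels $\lambda,\mu$ expose $\pi$. If the multisets $\{\lambda_i+\mu_{\pi(i)}\}$ and $\{\lambda_i+\mu_{\pi'(i)}\}$ are equal, then $\pi'=\pi$.*

*Proof.* Suppose that $J=\{i:\pi'(i)\ne\pi(i)\}$ is nonempty. The multisets remain equal when restricted to $J$. Pair their elements and apply (2) to each pair, obtaining
$$\sum_{i\in J}(s_i+t_{\pi'(i)})<\sum_{i\in J}(s_i+t_{\pi(i)}).$$
But $\pi'(J)=\pi(J)$, so the two sums are equal. □

Let $M\ge16$ be a multiple of 8, and put $m=M/2$ and $\kappa=10^{-6}$. Let $\Pi$ be the set of permutations of $\{1,\dots,M\}$ that fix each of $1,\dots,M/4$. Assume that every $\pi\in\Pi$ has some $p\in\mathcal S(n,B)$ with
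$$\|C_p-C_\pi\|\le\kappa/M.\tag{9}$$
We will deduce that $M=O(L^{3/4})$. For the first three steps, fix $\pi$ and $p$.

*Representative rows and columns.* By (9), each square $I_i\times I_{\pi(i)}$ has mass at least $(1-4\kappa)/M\ge1/(2M)$ under $g$. The mass outside these squares is at most $4\kappa$. Independently for each $i$, draw $(u_i,v_{\pi(i)})$ from $g$ conditioned on the $i$th square. Its density is at most $2Mg$, and its marginal densities are at most $2M$. With $g_{ij}=g(u_i,v_j)$,
$$\mathbb P(g_{i,\pi(i)}<M/100)\le2M\cdot\frac M{100}\cdot\frac1{M^2}=0.02.$$
When $j\ne\pi(i)$ the coordinates $u_i$ and $v_j$ are independent, so
$$\sum_i\sum_{j\ne\pi(i)}\mathbb E(g_{ij})\le4M^2\cdot4\kappa.$$
By Markov's inequality, the expected number of these cells with $g_{ij}>M/1000$ is at most $0.016M$.

Some outcome therefore has fewer than $M/8$ offending cells of the two kinds. For each one, delete its row index $i$ together with the column index $\pi(i)$. Among the remaining indices,
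$$g_{i,\pi(i)}\ge M/100,\qquad g_{ij}\le M/1000\quad(j\ne\pi(i)).\tag{10}$$
At least two row indices $k<l\le M/4$ remain. So does a set $S$ of $m$ row indices above $M/4$.

Let $e^{s_i}$ be the weight of the row at $u_i$, and write its sum as $\sqrt T\exp(\tilde\lambda_i)$. Define $t_j$ and $\tilde\mu_j$ in the same way from the column at $v_j$. All four sequences are nondecreasing, and
$$g_{ij}=f_{ij}\exp(-\tilde\lambda_i-\tilde\mu_j),\qquad f_{ij}=f(e^{s_i+t_j}).\tag{11}$$

*The range of the sizes.* We claim that $\tilde\lambda$ varies by at most $L+2$ over $S$, and that $\tilde\mu$ varies by at most $L+2$ over $\pi(S)$.

Suppose first that $L=\log n$. For $i\in S$ we have $u_i>1/4$. The rows are sorted and there are at most $n$ of them, so the row at $u_i$ has a sum between $T/(4n)$ and $T$. The same holds for the columns in $\pi(S)$, and the claim follows.

Suppose next that $L=\log B$. From $z-Bz^2/2\le f(z)\le z$ we get $z/2\le f(z)\le z$ for $z\le1/B$. If $e^{s_l+t_l}\le1/B$, this applies to the four cells with both indices in $\{k,l\}$, and gives
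$$\frac{g_{kk}g_{ll}}{g_{kl}g_{lk}}=\frac{f_{kk}f_{ll}}{f_{kl}f_{lk}}\le4.$$
But $\pi$ fixes $k$ and $l$, so (10) makes this ratio at least 100. Hence $e^{s_l+t_l}>1/B$. By monotonicity, $1/(2B)\le f_{ij}\le1$ throughout $S\times\pi(S)$. For distinct $i,i'\in S$ and $j=\pi(i')$, (10) and (11) now give
$$10\le\frac{g_{i'j}}{g_{ij}}\le2B\exp(\tilde\lambda_i-\tilde\lambda_{i'}).$$
So $\tilde\lambda_{i'}-\tilde\lambda_i\le\log B$. The argument for columns is the same, and the claim is proved.

*Exposing labels.* Let $\lambda_*$ be the minimum of $\tilde\lambda$ over $S$, and let $\mu_*$ be the minimum of $\tilde\mu$ over $\pi(S)$. On those sets put $\lambda_i=\lfloor\tilde\lambda_i-\lambda_*\rfloor$ and $\mu_j=\lfloor\tilde\mu_j-\mu_*\rfloor$. These labels are nondecreasing. They and their sums lie in $[0,4L]$, because $L\ge2$.

Write $A=\lambda_*+\mu_*+\log(M/100)$. By (10) and (11),
$$\log f_{ij}\ge\lambda_i+\mu_j+A\quad\text{if }j=\pi(i),$$
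$$\log f_{ij}\le\lambda_i+\mu_j+A+2-\log10\quad\text{if }j\ne\pi(i).$$
Since $\log10>2$ and $f$ is increasing, (2) holds. So the labels expose the restriction of $\pi$ to $S$.

*Counting.* To each $\pi\in\Pi$ attach a record consisting of $S$, $\pi(S)$ and the three multisets
$$\{\lambda_i\}_{i\in S},\qquad\{\mu_j\}_{j\in\pi(S)},\qquad\{\lambda_i+\mu_{\pi(i)}\}_{i\in S}.$$
The labels are monotone, so the record determines the label of every index in $S$ and $\pi(S)$. By Lemma 3 it determines $\pi$ on $S$. At most $(M/4)!$ members of $\Pi$ can then share a record.

There are at most $4^M=16^m$ choices for the two sets, and at most
$$\binom{\lfloor4L\rfloor+m}{m}\le e^m(1+4L/m)^m$$
choices for each multiset. Therefore
$$\Bigl(\frac m2\Bigr)^m\le\frac{(3M/4)!}{(M/4)!}\le16^me^{3m}(1+4L/m)^{3m},$$
which gives $m\le32e^3(1+4L/m)^3$.

This inequality is false when $M\ge KL^{3/4}$ for a large absolute constant $K$. Take $M$ to be the least multiple of 8 in that range. Then (9) fails for some $\pi\in\Pi$ and every $p\in\mathcal S(n,B)$, and the theorem holds with $C=C_\pi$. □

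### 7.3 Rank correlation

Number the rows and columns from largest to smallest, and let $(I,J)$ have probabilities $p_{ij}/T$. Given $(I,J)$, let $Z$ be uniform on $(I-1,I]$. Let $F$ be the unconditional distribution function of $Z$. The horizontal coordinate in the plot is then $U=1-F(Z)$.

**Proof of Theorem 3.** Given $J$, the variables $U$ and $V$ are independent. By the Cauchy–Schwarz inequality,
$$\rho^2\le12\,\mathbb V(\mathbb E(U\mid J))=1-12\,\mathbb E(\mathbb V(U\mid J)).\tag{12}$$

Given $J$, the density of $Z$ is nonincreasing, so it has Khinchine's representation as a mixture of uniform densities. Explicitly, put $p_{n+1,j}=0$ and let
$$\mathbb P(K=k,\,J=j)=k(p_{kj}-p_{k+1,j})/T.$$
Drawing $Z$ uniformly on $(0,K)$ gives $(Z,J)$ its correct distribution. Define
$$G(z)=\frac1z\int_0^zF,\qquad h=F-G\ge0,\qquad Q(z)=\int_0^zF^2-zG(z)^2.$$
Then $\mathbb V(U\mid K,J)=Q(K)/K$ and $Q'=h^2$. Summation by parts gives
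$$\mathbb E(\mathbb V(U\mid J))\ge\mathbb E(\mathbb V(U\mid K,J))=\sum_{k=1}^n\frac{p_{k\bullet}-p_{k+1,\bullet}}T\,Q(k)=\int_0^nh^2F'\,dz.$$
Call this integral $\Phi$.

We have $G'=h/z$, so $F'=h/z+h'$ almost everywhere. On $(0,1]$ we have $h(z)=h(1)z$. It follows that
$$\Phi=\frac{h(1)^3}3+\int_1^nh^3\,\frac{dz}z+\frac{h(n)^3}3$$
and
$$1=\int_0^nF'\,dz=h(1)+\int_1^nh\,\frac{dz}z+h(n).$$
Hölder's inequality with exponents 3 and 3/2 yields $1\le\Phi^{1/3}(\sqrt3+\log n+\sqrt3)^{2/3}$. So $\Phi\ge(\log n+\sqrt{12})^{-2}$, and (12) completes the proof. □

**Proof of Theorem 4, equation (3).** Let $\eta=(\log T)^{-3}$, with $T$ large enough that $\eta<1$. Choose $x_*$ with $\sum_j(1-e^{-x_*y_j})=\eta$, and call row $i$ *light* if $x_i\le x_*$. Every other row has $p_{i\bullet}>\eta$. By concavity, a light row has $p_{i\bullet}\ge\eta x_i/x_*$. For $x\le x_*$ we have $e^{-xy_j}\ge1-\eta$, and so
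$$(1-\eta)xy_j\le1-e^{-xy_j}\le xy_j.$$

Replace the entries of each light row by $(1-\eta)x_iy_j$. The table remains nested, with the same orders of rows and columns. The distribution of $(I,J)$ moves by at most $\eta$ in total variation. For three independent draws $(I_r,J_r)$,
$$\rho=3\,\mathbb E\bigl(\mathrm{sign}(I_1-I_2)\,\mathrm{sign}(J_1-J_3)\bigr),$$
so $\rho$ changes by at most $18\eta$.

The light rows are now proportional to each other. If their total weight is $w$, replace them by $\lceil w/x_*\rceil$ equal rows with the same total. The plot is unchanged and the table is still nested. It now has at most $T/\eta+1$ rows. Apply Theorem 3 and the inequality $1+\rho\ge(1-\rho^2)/2$ to this table. For the original table we get
$$1+\rho\ge\frac6{(\log(T/\eta+1)+\sqrt{12})^2}-18\eta,$$
which is (3). □

**Proof of Theorem 4, equation (4).** Implied constants may depend on $a$. Put $R=(Nc)^{1/a}$ and $\phi(w)=1-\exp(-w^{-a})$, so that $p_{ij}=\phi(ij/R)$. If $E$ is a standard exponential variable, then $\phi(w)=\mathbb P(E^{-1/a}>w)$. Hence
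$$\int_0^\infty w^\theta\phi(w)\,dw=\frac{\Gamma(1-(1+\theta)/a)}{1+\theta},\qquad-1<\theta<a-1.\tag{13}$$
Let $\gamma=\Gamma(1-1/a)$. Since $\phi$ is decreasing and at most $\min(1,w^{-a})$,
$$\gamma R/i-1\le p_{i\bullet}\le\min\{\gamma R/i,\ \zeta(a)(R/i)^a\}.\tag{14}$$
The upper bounds are those of Dyer and Owen's Theorem 3. It follows that $\Lambda=T/(\gamma R)$ satisfies $\Lambda=\log R+O(1)\sim\log T$.

For $z\in(i-1,i]$, write $\Lambda F(z)=\log i+\gamma_0+r(z)$, where $\gamma_0$ is Euler's constant. Summing (14) gives $r(z)=O(1/i+i/R)$ for $i\le R$, and $r(z)=O(1+\log(i/R))$ for $i>R$. Using (14) again,
$$\mathbb E(r(Z)^2)\le\frac{O(1)}\Lambda\Bigl[\sum_{i\le R}\frac1i\Bigl(\frac1i+\frac iR\Bigr)^2+\sum_{i>R}\frac{R^{a-1}}{i^a}\Bigl(1+\log\frac iR\Bigr)^2\Bigr]=O(1/\Lambda).$$
The same holds for the columns. So $-\Lambda(U+V)$ equals $\log(IJ/R)$ plus a constant plus an error that vanishes in mean square.

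For $k=1,2$, let $\psi_k(w)=(\log w)^k\phi(w)$ and $S_k(\delta)=\delta\sum_{j\ge1}\psi_k(j\delta)$. Then
$$\mathbb E\bigl(\log^k(IJ/R)\bigr)=\frac1{\gamma\Lambda}\sum_{i\ge1}\frac{S_k(i/R)}i.$$
Now $|\psi_k|$ is bounded by a multiple of the decreasing integrable function $\min(w^{-1/2},w^{-(1+a)/2})$. The Riemann sums $S_k(\delta)$ are therefore bounded and converge to $\int\psi_k$ as $\delta\to0$. They are $O(\delta^{(1-a)/2})$ for $\delta>1$. The terms with $i>R/\log R$ contribute $O(\log\log R)$ to the sum, so the moment converges to $\gamma^{-1}\int\psi_k$.

Thus $\Lambda^2\,\mathbb V(U+V)$ converges to the variance of $\log w$ under the density $\phi/\gamma$. That variance is the second derivative at $\theta=0$ of the logarithm of (13), namely
$$1+\frac1{a^2}\sum_{k=0}^\infty\frac1{(k+1-1/a)^2}=1+\sum_{k=1}^\infty\frac1{(ak-1)^2}.$$
Since $1+\rho=6\,\mathbb V(U+V)$, we obtain (4). □
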